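# On the Number of Linear Pieces of the Tikhonov Path of a Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tikhonov regularization of a solvable linear program with $m$ independent equations in $n$ nonnegative variables traces a polygonal path which ends at the minimum norm solution. We ask how many linear pieces this path can have when $m$ is small compared with $n$. There are at most $\binom nm$ pieces, and this bound is attained for $m\le 2$. Our main result is that, for each fixed $m\ge3$, there are programs with $(1-O(n^{-1/m}))\binom nm$ pieces. This determines the worst case for fixed $m$ asymptotically, including the leading constant.

**Key Words.** Linear programs, minimum norm solution, Tikhonov regularization, parametric quadratic programming, hyperplane arrangements.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study the linear program

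$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0 \tag{1}$$

under the standing assumption that it has an optimal solution. For $r>0$, let $x(r)$ be the solution of

$$\min\ r\,c^Tx+\tfrac12\|x\|^2\quad\text{s.t.}\quad Ax=b,\ x\ge0. \tag{2}$$

The *Tikhonov path* $r\mapsto x(r)$ is continuous and piecewise affine (see, e.g., Pınar [11]). From some finite value of $r$ on, it equals the minimum norm solution of (1) [7]. A *piece* is a maximal interval on which the path is affine. We write $P(m,n)$ for the largest number of pieces over all programs (1) of the given size.

Building on Smith and Wolkowicz [12], Kanzow, Qi and Qi [5] compute $x(r)=[A^T\lambda-rc]_+$ from a minimizer $\lambda$ of

$$f(\lambda)=\tfrac12\|[A^T\lambda-rc]_+\|^2-b^T\lambda .$$

They close with two observations: the role of $r$ is not well understood, and $f$ has only $m$ variables, which may be far fewer than $n$. Taken together, these suggest a question. Does a small $m$ force a simple dependence on $r$? The $n$ columns of $A$ cut $\mathbb R^m$ into about $\binom nm$ cells on which $f$ is quadratic, and one might expect a single curve of minimizers to miss most of them.

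This expectation is false. We prove that $P(m,n)\le\binom nm$, with equality for $m\le2$, and that

$$P(m,n)=\bigl(1-O(n^{-1/m})\bigr)\binom nm\qquad\text{for fixed } m\ge 3 \text{ and } n\to\infty. \tag{3}$$

We also obtain $P(m,n)\ge(n/m-14)^m$ whenever $n\ge14m$.

The closest earlier results are the exponential lower bounds of Murty [10] for parametric linear programs, of Gärtner, Jaggi and Maria [2] for support vector machines, and of Mairal and Yu [6] for the Lasso. The last of these is exact. In all three, the dimension grows with the number of constraints. In fixed dimension, Amenta and Ziegler [1] found the worst-case order of shadows of polytopes, that is, of parametric simplex paths. For the path (2) over a polytope, González-Sanz and Nutz [3] determine where the last piece begins, and the failure of monotonicity of the support is studied in [4]. We know of no earlier determination of the order of $P(m,n)$ for fixed $m$.

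Our upper bound adapts the standard count of the cells of an arrangement by their lowest vertices [8, Section 6.1]. The lower bound composes sawtooth functions, an idea familiar from the theory of neural networks [13]. Giving each of $m$ sawtooth functions its own columns leads to only about $(n/m)^m$ pieces. The work in (3) is to let the same columns serve at different levels of the composition while (1) remains solvable.

Section 2 contains the upper bound and the case $m\le2$. Section 3 constructs the programs behind (3), and Section 4 draws some consequences.

As for notation, $a_i$ is the $i$th column of $A$, $[\cdot]_+$ is the componentwise positive part, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the vector of ones. The closed ball with center $u$ and radius $\rho$ is $\mathcal B_\rho(u)$. A *basis* is a set of $m$ indices whose columns are linearly independent. A *hinge* is a function $\frac12[\theta(y)]_+^2$ with $\theta$ affine, and $\theta$ is called its *argument*.

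## 2 Counting the Pieces

Substituting $\lambda=ry$ in $f$ leads to the sum of $n$ hinges

$$\Phi(y):=\tfrac12\|[A^Ty-c]_+\|^2 .$$

Conversely, every sum of $n$ hinges on $\mathbb R^m$ defines a pair $(A,c)$. We first record two standard facts.

**Lemma 2.1** *(a) For each $r>0$, the equation $\nabla\Phi(y)=b/r$ is solvable, and every solution satisfies $x(r)=r[A^Ty-c]_+$.*

*(b) The support of $x(r)$ is constant on the interior of each piece, and different pieces have different supports.*

**Proof.** The optimality conditions of (2) are $x=[A^T\lambda-rc]_+$ and $Ax=b$. This gives (a).

A nonnegative affine function on an open interval is either positive or identically zero, so the support is constant on the interior of a piece. Suppose that $x(r_1)$ and $x(r_2)$ have the same support. Then convex combinations of the two triples $(x,\lambda,r)$ also satisfy the optimality conditions. Hence the path is affine between $r_1$ and $r_2$. □

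The next result needs no nondegeneracy assumption.

**Theorem 2.2** *The number of pieces is at most the number of bases of $A$. In particular, $P(m,n)\le\binom nm$.*

**Proof.** We map the supports $S$ occurring along the path injectively to bases. By Lemma 2.1, each has the form $S=\{i\mid a_i^Ty_S>c_i\}$. Choose $c'>c$ so close to $c$ that every $y_S$ belongs to

$$D_S:=\{y\mid a_i^Ty\ge c_i'\ (i\in S),\ \ a_i^Ty\le c_i'\ (i\notin S)\}.$$

For a generic such $c'$, the equations $a_i^Ty=c_i'$ that hold at any one point have linearly independent normals.

Let $x$ be feasible with support $S$. Then $b^Ty=\sum_{i\in S}x_ia_i^Ty$ is bounded below on $D_S$, so it attains its minimum on a face. A recession direction $w\ne0$ of this face satisfies $b^Tw=0$. Hence $a_i^Tw=0$ for $i\in S$, and so $A^Tw\le0$. The rank assumption now gives $-\mathbf 1^TA^Tw>0$. Consequently, the linear map

$$\Lambda(y):=(b^Ty,\,-\mathbf 1^TA^Ty,\,y_1,\dots,y_m)$$

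has a lexicographic minimum on $D_S$, attained at a vertex $\bar y$. The indices with $a_i^T\bar y=c_i'$ form a basis $J$.

This basis determines $\bar y$, and therefore it determines which $i\notin J$ belong to $S$. For $j\in J$, define $w^j$ by $a_j^Tw^j=1$ and $a_i^Tw^j=0$ for $i\in J\setminus\{j\}$. If $j\in S$, then $w^j$ is a feasible direction of $D_S$ at $\bar y$; otherwise $-w^j$ is. Thus $j\in S$ if and only if $\Lambda(w^j)$ is lexicographically positive. So $J$ determines $S$. □

For lower bounds, it suffices to exhibit finitely many points of the path.

**Lemma 2.3** *For $j=1,\dots,p$, let $y^j$ be the unique solution of $\nabla\Phi(y)=\varepsilon_jb$, where $\varepsilon_j>0$. Suppose that the arguments of some subset of the hinges are nonzero at all $y^j$ and form $p$ different sign vectors there. Then the path has at least $p$ pieces. The same holds for all data sufficiently close to $(A,b,c)$.*

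**Proof.** Take a ball around $y^j$ on which these signs are constant. The convex function $\Phi(y)-\varepsilon_jb^Ty$ is strictly larger on its boundary than at its center. This persists under small changes of $\varepsilon_j$ and of the data, so the ball still contains a global minimizer. Hence each of the $p$ sign vectors occurs for an open interval of values of $r$, and Lemma 2.1 applies. □

**Theorem 2.4** *We have $P(1,n)=n$ for $n\ge1$ and $P(2,n)=\binom n2$ for $n\ge2$.*

**Proof.** For $m=1$, take $A=\mathbf 1^T$, $b=1$ and $c_i=i$, and apply Lemma 2.3 to $y^j=j+\frac12$.

For $m=2$, put $y=(u,t)$, $b=(0,1)^T$ and $\beta_i=(6n)^i$. With $T$ large, use the arguments

$$\theta_i=(-1)^iu+\beta_i(t-T^i),\qquad i=1,\dots,n.$$

Then $A$ has rank two, and the feasible set of (1) is nonempty and bounded.

Fix $j\in\{2,\dots,n\}$ and a number $\phi$ with $|\phi|<2\beta_{j-2}$. For $\tau<\beta_j$, consider the point $t=T^j/(1-\tau/\beta_j)$, $u=(-1)^{j+1}\phi t$. There $\theta_j/t=\tau-\phi$. As $T\to\infty$, we have, locally uniformly in $\tau$,

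$$\theta_i/t\to\beta_i-(-1)^{i+j}\phi\quad(i<j),\qquad \theta_i/t\to-\infty\quad(i>j).$$

Therefore $(-1)^j\partial_u\Phi/t$ tends to $[\tau-\phi]_+-G$, where

$$G:=-\sum_{i<j}(-1)^{i+j}\bigl[\beta_i-(-1)^{i+j}\phi\bigr]_+ .$$

Since $|G-\beta_{j-1}|\le3n\beta_{j-2}=\beta_{j-1}/2$, we have $G>0$ and $\phi+G<\beta_j$. For large $T$, it follows that $\partial_u\Phi$ vanishes at some $\tau$ near $\phi+G$. At this point $\theta_{j-1},\theta_j>0$, so $\nabla\Phi=\varepsilon b$ with $\varepsilon>0$. By Lemma 2.1 (a), this solution is unique, because $a_{j-1}$ and $a_j$ are independent.

The numbers $(-1)^{i+j}\beta_i$, $1\le i\le j-2$, divide the range of $\phi$ into $j-1$ open intervals. Taking one $\phi$ from each gives $j-1$ different sign vectors whose last positive entry is the $j$th. Lemma 2.3 yields $\sum_{j=2}^n(j-1)=\binom n2$ pieces. □

## 3 Programs with Many Pieces

Throughout this section, we fix integers $k\ge m\ge3$ and $N\ge1$, and we put $d:=m-2$. We split the variable as $y=(u,t)$ with $u=(v,s)\in\mathbb R^d\times\mathbb R$, and we take $b=(0,\dots,0,1)^T$. Points of the path are then obtained by minimizing $\Phi(\cdot,t)$.

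Most hinges will belong to one of $k$ *bundles*, each of which contributes a sawtooth function to $\nabla\Phi$. For any $m$ bundles, every rise or fall of the first sawtooth will carry the minimizer across the second bundle, every rise or fall of the second will carry it across the third, and so on. Additional *steering hinges*, whose number does not depend on $N$, make this happen for all $\binom km$ choices.

Let $\psi$ be the continuous function that vanishes for $|z|\ge2N+1$, has the values $\psi(2i)=(-1)^{N-i}$ for integers $|i|\le N$, and is affine between these nodes. A *sawtooth* with parameters $w,\delta>0$ and $L\ge2N+3$ is the even function

$$\chi(z):=w\delta\bigl(\psi(z/\delta-L)+\psi(z/\delta+L)\bigr).$$

It is bounded in modulus by $\kappa:=w\delta$. It vanishes for $|z|\le2\delta$ and for $|z|\ge R:=(L+2N+1)\delta$. It has $4N+6$ kinks and $4N$ *ramps*, by which we mean the open intervals between consecutive kinks that $\chi$ maps onto $(-\kappa,\kappa)$. Each ramp has length $2\delta$, and $2N$ of them lie on each side of zero.

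Write $\chi(z)=\sum_\zeta\alpha_\zeta[z-\zeta]_+$, where $\zeta$ runs over the kinks, and let $\sigma_\zeta$ be the sign of $\alpha_\zeta$. We have $\alpha_{-\zeta}=\alpha_\zeta$. The positive coefficients add up to $W:=4(N+1)w$, and the negative ones add up to $-W$. The *bundle* of $\chi$ is the sum of hinges

$$B(z,\tau):=\tfrac12\sum_\zeta|\alpha_\zeta|\,[\sigma_\zeta(z-\zeta)+\tau]_+^2 .$$

It reproduces the sawtooth along both axes.

**Lemma 3.1** *For all $z$ and $\tau$,*

$$\partial_zB(z,0)=Wz+\chi(z)\qquad\text{and}\qquad|\partial_zB(z,\tau)-\chi(\tau)|\le2W|z|.$$

**Proof.** We have $\partial_zB=\sum_\zeta\alpha_\zeta[\sigma_\zeta(z-\zeta)+\tau]_+$. For $\tau=0$, rewrite each term with $\alpha_\zeta<0$ as $\alpha_\zeta[z-\zeta]_++|\alpha_\zeta|(z-\zeta)$. By symmetry, the added linear terms sum to $Wz$.

For $z=0$, replacing $\zeta$ by $-\zeta$ in the terms with $\alpha_\zeta<0$ gives $\partial_zB(0,\tau)=\chi(\tau)$. Finally, $\partial_zB$ is Lipschitz in $z$ with constant $2W$. □

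We next fix some data that depend only on $m$ and $k$. Let $g_j:=(1,j,\dots,j^{d-1})^T$ for $j=1,\dots,k$. Any $d$ of these vectors are linearly independent. A *tuple* is a set $J=\{j_0>j_1>\dots>j_d\}\subseteq\{1,\dots,k-1\}$. For each tuple there is a relation $\sum_{l=0}^d\xi_lg_{j_l}=0$ with nonzero rational $\xi_l$. Put

$$h_l:=\sum_{i=l}^d\xi_ig_{j_i},\qquad K_J:=\sum_{l=1}^dh_lh_l^T .$$

The vectors $h_1,\dots,h_d$ are independent, so we may scale $\xi$ to have $K_J\succeq I$. Choose $\Gamma$ with $K_J\preceq\Gamma I$ for all $J$, and define

$$\mu_\nu:=3+\Gamma(\mu_1+\dots+\mu_{\nu-1}),\qquad \nu=1,\dots,2\tbinom{k-1}{m-1}. \tag{4}$$

The matrices $K_J$ couple the sawtooth functions so that the resulting equations can be solved by back substitution.

**Lemma 3.2** *There is a constant $C$, depending only on $m$ and $k$, with the following property. Let $J$ be a tuple, let $\mu$ be one of the numbers (4), and let $\chi_1,\dots,\chi_{j_0}$ be sawtooth functions such that*

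$$\kappa_j>C\max_{i<j}(\kappa_i+R_i) \tag{5}$$

*for $2\le j\le j_0$. For $l=0,\dots,d$, let $I_l$ be a ramp of $\chi_{j_l}$. Then there are $z_l\in I_l$ and $\eta\in\mathbb R^d$ with*

$$g_{j_l}^T\eta=z_l\quad(l=1,\dots,d),\qquad \mu K_J\eta+\sum_{l=0}^d\chi_{j_l}(z_l)\,g_{j_l}=0. \tag{6}$$

**Proof.** The first $d$ equations determine $\eta$ from $z_1,\dots,z_d$. Put $\pi_l:=\chi_{j_l}(z_l)/\xi_l$. Since $h_0=0$, summation by parts turns the sum in (6) into $\sum_{l=1}^d(\pi_l-\pi_{l-1})h_l$. Moreover, $h_l^T\eta=\sum_{i\ge l}\xi_iz_i$ for $l\ge1$. Hence the last equation in (6) holds if

$$\pi_{l-1}=\pi_l+\mu\sum_{i=l}^d\xi_iz_i,\qquad l=d,\dots,1.$$

Choose any $z_d\in I_d$. Once $z_l,\dots,z_d$ are known, this relation prescribes $\chi_{j_{l-1}}(z_{l-1})$. The prescribed value has modulus at most $C\max_{i\ge l}(\kappa_{j_i}+R_{j_i})$, where $C$ depends only on the finitely many numbers $\xi_i$ and $\mu_\nu$. By (5), this value is attained on $I_{l-1}$. □

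The steering hinges come from the following observation.

**Lemma 3.3** *Let $\ell:\mathbb R^{d+1}\to\mathbb R^d$ be affine, with a symmetric positive definite Jacobian $H$ with respect to $v$. Let $e\in\{\pm1\}$, and let $X$ be a finite set of points $(v,s)$ with $s\ne s_0$. Then there are $d+1$ hinges with the following properties.*

*(a) At each point of $X$, all their arguments have the sign of $e(s-s_0)$.*

*(b) Where all arguments are positive, the $v$-gradient of the sum of the hinges equals $\ell$.*

*(c) The $v$-gradients of the arguments are the columns of a matrix $Q$ with $QQ^T=H$.*

**Proof.** Let the rows of $O\in\mathbb R^{d\times(d+1)}$ be an orthonormal basis of $\mathbf 1^\perp$, and put $Q:=H^{1/2}O$. Then $QQ^T=H$ and $Q\mathbf 1=0$. Take as arguments the components of

$$Q^TH^{-1}\ell(u)+e\,\omega\,(s-s_0)\mathbf 1 . \tag{7}$$

Their $v$-gradients are the columns of $Q$, and multiplying (7) by $Q$ gives $\ell(u)$. Property (a) holds for every sufficiently large $\omega$. □

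We now build a function of $u$ alone in $k$ rounds; the variable $t$ enters afterwards. Round $j$ selects a vector $q_j:=(g_j,M_j)\in\mathbb R^{d+1}$ and a sawtooth $\chi_j$ with bundle $B_j$. For a tuple $J$, define $v_J\in\mathbb R^d$ and $\gamma_J\in\mathbb R$ by

$$g_{j_l}^Tv_J+M_{j_l}=0\quad(l=1,\dots,d),\qquad \gamma_J:=g_{j_0}^Tv_J+M_{j_0}=\sum_{l=0}^d\frac{\xi_l}{\xi_0}M_{j_l}.$$

Thus $(v_J,1)$ is orthogonal to $q_{j_1},\dots,q_{j_d}$. A *stage* of round $j$ is a pair $(J,e)$ with $j_0=j$ and $e\in\{\pm1\}$. Rounds $1,\dots,d$ and $k$ have no stages.

To ensure general position, each $M_j$ and each $\omega$ in (7) is taken transcendental over the field generated by all numbers fixed before it. This excludes only countably many values.

**Construction 3.4**

*(S.0) Set $F_0(u):=\frac12\|u\|^2$, which is a sum of $2(m-1)$ hinges. Set $Z_0:=\emptyset$ and $j:=1$. Every point $u$ placed in a set $Z_j$ will receive a radius $\rho(u)\in(0,1]$.*

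*(S.1) With $u$ ranging over $Z_{j-1}$, put*

$$\rho_j:=\min\rho(u),\qquad D_j:=1+\max\|u\|,\qquad E_j:=\max|\partial_sF_{j-1}(u)|.$$

*If $Z_{j-1}$ is empty, set all three equal to one. Choose $M_j>0$ so large that $E_j\|g_j\|/M_j\le\rho_j/4$ and that $\gamma_J>0$ for all stages of this round.*

*(S.2) Choose $w_j>0$ so small that $2W_j\|q_j\|^2D_j\le\rho_j/(4k)$.*

*(S.3) Choose $L_j\ge2N+3$ so large that the intervals*

$$T_J:=\gamma_J^{-1}[L_j-2N-1,\ L_j+2N+1]\qquad(j_0=j)$$

*are pairwise disjoint. Number the stages of this round in the left-to-right order of the $T_J$, breaking ties arbitrarily and continuing the numbering of the earlier rounds.*

*(S.4) Choose $\delta_j$ so that (5), $\kappa_j\ge2E_j/M_j$ and $\delta_j>2\|q_j\|D_j$ hold. For the stage $(J,e)$ with number $\nu$, apply Lemma 3.2 with $\mu=\mu_\nu$ to every choice of ramps for which $I_0$ has sign $e$. Let $Y_\nu$ consist of the resulting points*

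$$u=(sv_J+\eta,\ s),\qquad s:=(z_0-g_j^T\eta)/\gamma_J . \tag{8}$$

*Take $\delta_j$ so large that, for every stage of this round,*

- *(i) $es\in\delta_jT_J$ on $Y_\nu$, and $\min\delta_jT_J>D_j$;*
- *(ii) $|q_i^Tu|>R_i$ on $Y_\nu$ for all $i<j$ with $i\notin J$;*
- *(iii) the argument of each steering hinge from an earlier round has a constant nonzero sign on $Y_\nu$.*

*Let $Z_j$ be the union of $Z_{j-1}$ and these sets $Y_\nu$. For each new point $u$, choose $\rho(u)$ so that $\mathcal B_{\rho(u)}(u)$ meets no hyperplane $\{u'\mid q_i^Tu'=\zeta\}$ with $i\le j$ and $\zeta$ a kink of $\chi_i$.*

*(S.5) Set $F(u):=F_{j-1}(u)+B_j(q_j^Tu,0)$, and treat the stages of this round in order. For the stage $(J,e)$ with number $\nu$, let $\ell_0$ be the $v$-gradient of the quadratic function*

$$\tfrac12\|u\|^2+\tfrac12\sum_{i\le j}W_i(q_i^Tu)^2+\tfrac12\sum_\theta\theta(u)^2, \tag{9}$$

*where $\theta$ runs over the arguments of those steering hinges in $F$ that are positive on $Y_\nu$. Apply Lemma 3.3 with*

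$$\ell(u):=\mu_\nu K_J(v-sv_J)-\ell_0(u),\qquad X:=Z_j\cup\{0\},$$

*the sign $e$, and $es_0$ slightly below $\min\delta_jT_J$. Add the resulting steering hinges to $F$.*

*(S.6) Set $F_j:=F$. If $j<k$, increase $j$ by one and go to (S.1).*

Note that $C$ was fixed before the construction began. Large values of $\omega$ in later rounds therefore cannot invalidate (5).

**Lemma 3.5** *Construction 3.4 is well defined and has the following properties.*

*(a) If $u$ is created in round $j$, then $\nabla_vF_j(u)=0$, and the steering hinges of later rounds have negative arguments at $u$. All steering hinges have negative arguments at the origin.*

*(b) If $u\in Z_{i-1}$, then $2W_i|q_i^Tu|\,\|q_i\|\le\rho(u)/(4k)$, and $|q_i^Tu'|<\delta_i/2$ for all $u'\in\mathcal B_{\rho(u)}(u)$.*

*(c) For $j<k$, we have $|Z_j|=\binom j{m-1}(4N)^{m-1}$. Any two points of $Z_j$ are strictly separated by a hyperplane $q_i^Tu=\zeta$ with $i\le j$ and $\zeta$ a kink of $\chi_i$.*

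**Proof.** We first check that three kinds of numbers are nonzero.

- The differences $\gamma_J-\gamma_{J'}$ for $J\ne J'$ are nontrivial rational linear forms in the $M_i$.
- The numbers $g_i^Tv_J+M_i$ for $i\notin J$ are such forms as well.
- The derivative of an argument (7) along $(v_J,1)$ is $e\omega$ plus an affine expression in $M_{j_1},\dots,M_{j_d}$ whose coefficients were fixed before $\omega$.

In each case, the last chosen parameter with a nonzero coefficient is transcendental over everything else in the expression. So none of these numbers vanishes.

In particular, the $\gamma_J$ are distinct, and (S.3) is possible. In (S.4), the first equations in (6) bound $\eta$ independently of $\delta_j$, whereas $ez_0/\delta_j\in[L_j-2N,L_j+2N]$. This gives (i) for large $\delta_j$. Furthermore, an affine function with a nonzero derivative along $(v_J,1)$ tends uniformly to $+\infty$ or to $-\infty$ on $Y_\nu$ as $\delta_j\to\infty$. This gives (ii) and (iii).

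The point (8) satisfies $q_{j_l}^Tu=z_l$ for $l=0,\dots,d$. Together with (ii), this shows that the radii $\rho(u)$ exist.

Consider (S.5). Each steering hinge already in $F$ has an argument of constant nonzero sign on $Y_\nu$. For earlier rounds this is (iii), and for the present round it follows from (i) and Lemma 3.3 (a). By Lemma 3.1 and (ii),

$$\nabla_vF(u)=\ell_0(u)+\sum_{i\in J}\chi_i(q_i^Tu)\,g_i\qquad(u\in Y_\nu). \tag{10}$$

Let $H_0$ be the $v$-Hessian of (9). Assume inductively that the matrix $H$ used at each stage $\nu'<\nu$ satisfies $H\preceq\Gamma\mu_{\nu'}I$. Step (S.2) implies $\sum_iW_i\|g_i\|^2\le1$. Hence Lemma 3.3 (c) and (4) give

$$0\preceq H_0\preceq\Bigl(2+\Gamma\sum_{\nu'<\nu}\mu_{\nu'}\Bigr)I=(\mu_\nu-1)I .$$

Thus $H=\mu_\nu K_J-H_0$ satisfies $I\preceq H\preceq\Gamma\mu_\nu I$. So Lemma 3.3 is applicable, and the induction continues.

After the new hinges have been added, the term $\ell_0(u)$ in (10) is replaced by $\mu_\nu K_J\eta$. Hence $\nabla_vF=0$ on $Y_\nu$ by (6). By (i) and the order of the stages, the new hinges have negative arguments at the origin and at the points of all earlier stages. This proves (a).

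Statement (b) follows from (S.2) and from $\delta_i>2\|q_i\|D_i$.

For (c), let $u\in Z_j$. By (ii) and (b), the indices $i\le j$ for which $q_i^Tu$ lies in a ramp of $\chi_i$ are exactly those of the tuple used to create $u$. The ramps are the chosen ones, and no $q_i^Tu$ is a kink. So points arising from different choices are separated by the hyperplane belonging to an endpoint of some ramp. There are $\binom j{m-1}$ tuples, with $(4N)^{m-1}$ choices of ramps for each. □

It remains to introduce $t$. This makes the linear program solvable, and it also supplies the last level of the composition.

**Theorem 3.6** *Let $k\ge m\ge3$ and $N\ge1$ be integers, and let*

$$n\ \ge\ k(4N+6)+2(m-1)\Bigl(1+\tbinom{k-1}{m-1}\Bigr). \tag{11}$$

*Then there is a solvable, strictly feasible program (1), with $A\in\mathbb R^{m\times n}$ of rank $m$, whose Tikhonov path has at least $\binom km(4N)^m$ pieces.*

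**Proof.** Let $\beta>0$ be large. Define $\Phi(u,t)$ by replacing each term $B_i(q_i^Tu,0)$ of $F_k$ with $B_i(q_i^Tu,\beta^it)$. The number of hinges equals the right-hand side of (11). For larger $n$, we append zero columns of cost one.

The last row of $A$ is nonnegative and nonzero, and $F_0$ contributes the first $m-1$ unit vectors and their negatives as columns. Hence $A$ has rank $m$, and $Ax=b$ has a solution $x>0$. At $(u,t)=(0,-T)$ with $T$ large, all arguments are nonpositive; for the steering hinges, this is Lemma 3.5 (a). So the dual constraints $A^Ty\le c$ are feasible, and (1) is solvable.

Fix a triple $(j,u,I)$, where $j\le k$, $u\in Z_{j-1}$, and $I$ is a ramp of $\chi_j$. By Lemma 3.5 (c), the number of triples is

$$\sum_{j=1}^k\binom{j-1}{m-1}(4N)^m=\binom km(4N)^m .$$

We associate a point of the path with each of them. Since $\kappa_j\ge2E_j/M_j$, there is a $\tau\in I$ with

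$$M_j\chi_j(\tau)=-\partial_sF_{j-1}(u). \tag{12}$$

This $\tau$ is nonzero and has distance at least $\delta_j/2$ from all kinks of $\chi_j$. Put $t:=\tau/\beta^j$. As $\beta\to\infty$, we have $\beta^it\to0$ for $i<j$. For $i>j$, we have $|\beta^it|\to\infty$, and so eventually $\chi_i(\beta^it)=0$. Lemmas 3.1 and 3.5 (a) therefore give

$$\nabla_u\Phi(u,t)=\nabla F_{j-1}(u)+\chi_j(\tau)q_j+\sum_{i\ge j}\Delta_iq_i+o(1),\qquad|\Delta_i|\le2W_i|q_i^Tu| .$$

By (12), the first two terms have $s$-components that cancel. If $u$ was created in round $j'$, their $v$-components add up to

$$\sum_{j'<i<j}W_i(q_i^Tu)\,g_i+\chi_j(\tau)g_j ,$$

by Lemma 3.1 and Lemma 3.5 (a), (b). The last term has norm at most $\rho(u)/4$ by (S.1). By Lemma 3.5 (b), the two sums over $i$ together contribute at most $\rho(u)/4$. For sufficiently large $\beta$, we thus obtain, for all triples at once,

$$\|\nabla_u\Phi(u,t)\|<\rho(u).$$

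The function $\Phi(\cdot,t)$ is strongly convex with modulus one. Hence its minimizer $\hat u$ lies in $\mathcal B_{\rho(u)}(u)$.

For large $\beta$, the choice of $\rho(u)$ and Lemma 3.5 (b) show that all arguments of the bundles are nonzero at $(\hat u,t)$. Their signs are as follows.

- In a bundle $i>j$, all have the sign of $\tau$.
- In bundle $j$, they are the signs of $\tau-\sigma_\zeta\zeta$. The map $\zeta\mapsto\sigma_\zeta\zeta$ permutes the kinks, so the number of positive arguments equals the number of kinks below $\tau$. Thus both signs occur, and they determine $I$.
- In a bundle $i<j$, they are the signs of $\sigma_\zeta(q_i^Tu-\zeta)$.

From this sign vector we recover $j$ as the last bundle with mixed signs, then $I$, and finally $u$ by Lemma 3.5 (c). Different triples therefore have different sign vectors.

Finally, $\nabla\Phi(\hat u,t)=\varepsilon b$ with $\varepsilon=\partial_t\Phi(\hat u,t)>0$, because some argument in bundle $j$ is positive. Any other solution of this equation has the same vector $[A^Ty-c]_+$ by Lemma 2.1 (a). The hinges of $F_0$ then determine its $u$-part, and a positive argument of bundle $j$ determines its $t$-part. So the solution is unique, and Lemma 2.3 completes the proof. □

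Choosing $k$ and $N$ gives our main result.

**Theorem 3.7** *(a) For each fixed $m\ge3$, there is a constant $C_m$ such that, for all $n\ge m$,*

$$\bigl(1-C_mn^{-1/m}\bigr)\binom nm\ \le\ P(m,n)\ \le\ \binom nm .$$

*(b) For all $m\ge1$ and $n\ge14m$, we have $P(m,n)\ge(n/m-14)^m$.*

**Proof.** The upper bound is Theorem 2.2. For the lower bound in (a), we may assume that $n$ is large. Put $k:=\lfloor n^{1/m}\rfloor$, and take the largest $N$ allowed by (11). Then $4Nk=n-O(k^{m-1})$, and therefore

$$\binom km(4N)^m=\frac{(4Nk)^m}{m!}\bigl(1-O(1/k)\bigr)=\frac{n^m}{m!}\bigl(1-O(n^{-1/m})\bigr).$$

For $m\le2$, statement (b) follows from Theorem 2.4. For $m\ge3$, take $k=m$. The right-hand side of (11) is then at most $m(4N+10)$. Hence $N:=\lfloor(n/m-10)/4\rfloor\ge1$ is admissible, and $4N\ge n/m-14$. □

The examples do not rely on degeneracy or on transcendental data. A small perturbation makes the last row of $A$ positive, which bounds the feasible set, and Lemma 2.3 preserves the count. The lower bound of Theorem 3.6 thus holds on a nonempty open set of solvable programs. This set contains nondegenerate programs with rational data.

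## 4 Concluding Remarks

For fixed $m$, the Tikhonov path can have asymptotically one piece for every set of $m$ columns. This exceeds what is possible for the simplex method. By the upper bound theorem [9], a bounded feasible set of (1) has at most $(2^{1-m}+o(1))\binom nm$ vertices. The same theorem, applied to $\{(y,\vartheta)\mid A^Ty\le c+\vartheta c'\}$, shows that the optimal value of (1) has only $O(n^{\lceil m/2\rceil})$ breakpoints when the cost vector moves along a line. For even $m$, the worst-case order for the Tikhonov path is the square of this bound. In our examples, a variable enters or leaves the support $\Omega(n^{m-1})$ times on average.

These counts are lower bounds for continuation methods that stop at every breakpoint. They say nothing about methods which, like that of [5], minimize $f$ for one large value of $r$. Our construction uses coefficients of very different magnitudes, and we make no claim about their encoding length. The exact value of $P(m,n)$ for $m\ge3$ remains open. It is not always $\binom nm$: for $n=m+1$ the feasible set has at most three nonempty faces, so $P(m,m+1)\le3$.
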